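\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L_2}
\newcommand{\e}{\varepsilon}
\newcommand{\vv}{\varphi}
\newcommand{\A}{\mathcal A_{\alpha,r}(L)}
\newcommand{\ha}{h_n^{\mathbf a}}

\begin{document}
\title{A short proof of sharp optimality in density deconvolution
with dominating bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probability density whose characteristic function decays like
$\exp(-\alpha|u|^r)$ is to be estimated from data corrupted by an additive
noise whose characteristic function decays like $\exp(-\beta|u|^s)$. For
$0<r<s\le2$, Butucea and Tsybakov found the exact asymptotics of the minimax
pointwise and $\LL$-risks and showed that a kernel estimator attains them.
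We give a short self-contained proof of their theorem. Both lower bounds
follow from one lemma on hypotheses of the form $f_0(1\pm g)$, where $f_0$ is
a density with a very narrow spectrum. The proof covers all $0<r<s<\infty$
and uses one derivative of the characteristic function of the noise instead
of two.
\end{abstract}

\noindent{\bf Short title:} A short proof of sharp optimality in deconvolution

\section{Introduction}

Suppose that the data are
\[
Y_i=X_i+\e_i,\qquad i=1,\dots,n,
\]
where all the variables $X_i$, $\e_i$ are independent, the $X_i$ have an
unknown density $f$ on $\R$, and the $\e_i$ have a known density $f^\e$. The
aim is to recover $f$. We write $\Phi^g(u)=\int g(x)e^{iux}dx$ for the Fourier
transform of $g$, extended as usual to $\LL(\R)$, and $\Phi^\e$ for that of
$f^\e$. Given $\alpha,r,L>0$, put
\[
w(u)=\exp(2\alpha|u|^r),\qquad
\|g\|_w^2=\frac1{2\pi}\int|\Phi^g(u)|^2w(u)\,du .
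\]
The unknown density ranges over the class
\[
\A=\{f:\ f\text{ is a probability density on }\R\text{ and }\|f\|_w^2\le L\}.
\]
If $\|g\|_w<\infty$, then $\Phi^g$ is integrable, and we always take the
continuous version of $g$. The noise is described as follows.

\medskip\noindent{\bf Assumption (N).} {\it For some
$u_0,\beta,s,b_{\min},b_{\max}>0$, some $\gamma,\gamma'\in\R$ and all
$|u|\ge u_0$,}
\begin{equation}\label{N}
b_{\min}|u|^{\gamma}e^{-\beta|u|^s}\le|\Phi^\e(u)|
\le b_{\max}|u|^{\gamma'}e^{-\beta|u|^s}.
\end{equation}

An estimator $T_n$ is judged by its maximal risks
\[
R_n(x,T_n)=\sup_{f\in\A}E_f|T_n(x)-f(x)|^2,\qquad
R_n(\LL,T_n)=\sup_{f\in\A}E_f\|T_n-f\|_2^2 .
\]

Kernel deconvolution goes back to Carroll and Hall (1988) and Stefanski and
Carroll (1990). Under Assumption (N), the optimal rates over classes of finite
smoothness are logarithmic (Fan (1991)). Pensky and Vidakovic (1999) obtained
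faster rates when $\Phi^f$ also decays exponentially. For $0<r<s\le2$, Butucea
and Tsybakov (2004, Theorem~5) determined both minimax risks on $\A$ with
their exact constants. Explicit expansions of the rates were given later by
Lacour (2006).

Our purpose is to prove the theorem of Butucea and Tsybakov more simply. Its
hard part is the lower bound. Their proof, the only one known to us, starts
from a stable density, whose tails are bounded from below by means of
Zolotarev's integral representation, and adds a perturbation that is smoothly
truncated in the frequency domain. Nonnegativity is obtained by three
integrations by parts and a comparison of tails. Nonnegativity, membership in
the class, separation and the $\chi^2$-divergence are then checked for each of
the two losses, and the truncation parameters are sent to their limits at the
end.

We use instead the hypotheses $f_0(1\pm g)$. Here $f_0$ is an elementary
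density with spectrum in a shrinking interval $[-\delta,\delta]$, and $g$ is
essentially the extremal function for the bias bound. Nonnegativity now means
$|g|\le1$, which follows from the bias bound itself. Membership in the class is
Pythagoras' theorem. Multiplication by $f_0$ moves frequencies by at most
$\delta$, so the separation of the hypotheses is at least the bias bound at a
cut-off shifted by $2\delta$, with no loss in the constant. No stable laws or
smooth truncations are needed, and only the last few lines of the proof depend
on the loss.

Several ingredients are borrowed. The estimator, the bandwidths, the bias
bound, the use of two hypotheses and the frequency (\ref{tplus}) at which they
differ are those of Butucea and Tsybakov (2004). Bounding the
$\chi^2$-divergence with the help of a heavy-tailed base density is the method
of Fan (1991). The constructions closest to ours are those of Hall and Meister
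(2007) and Delaigle and Meister (2008), who obtain rates, without exact
constants, on Sobolev classes. They perturb a mixture of the Cauchy and
Fej\'er densities by the Fej\'er density times cosines, and bound the
$\chi^2$-divergence by Plancherel's formula with one derivative, as we do
below. The first of these papers also uses a base density dilated with $n$.
What we add is Lemma~\ref{key} and the two choices of $g$ for which it gives
the exact constants.

In the sequel $I(\cdot)$ is the indicator function, and $a\sim b$ means
$a/b\to1$. The letters $C,c$ stand for positive constants that depend only on
$\alpha,r,L$ and the noise, and may change from line to line. When $t\ge2$ we
absorb constant factors into $t^C$.

\section{The estimator and its bias and variance terms}

Suppose that $\Phi^\e$ has no zeros. For a bandwidth $h>0$ put $t=1/h$ and
\begin{equation}\label{est}
\hat f_n(x)=\frac1n\sum_{j=1}^nZ_j(x),\qquad
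Z_j(x)=\frac1{2\pi}\int_{-t}^{t}\frac{e^{iu(Y_j-x)}}{\Phi^\e(u)}\,du .
\end{equation}
This is the kernel estimator $(nh)^{-1}\sum_jK_n((x-Y_j)/h)$ with
$\Phi^{K_n}(u)=I(|u|\le1)/\Phi^\e(u/h)$. It is real-valued, since replacing
$u$ by $-u$ conjugates the integrand. Its squared bias is controlled by
\[
B(t)=\frac L\pi\int_t^\infty\frac{du}{w(u)}\qquad\text{and}\qquad
B_2(t)=\frac L{w(t)} .
\]

\begin{proposition}\label{bias}
If $\|g\|_w^2\le L$ and $\Phi^g$ vanishes on $(-t,t)$, then
\[
\sup_{x\in\R}|g(x)|^2\le B(t),\qquad \|g\|_2^2\le B_2(t).
\]
In particular, this holds for $g=f-E_f\hat f_n$ with $f\in\A$.
\end{proposition}

\begin{proof}
Fourier inversion and the Cauchy--Schwarz inequality give
\[
|g(x)|^2\le\Big(\frac1{2\pi}\int_{|u|\ge t}|\Phi^g(u)|\,du\Big)^2
\le\frac{\|g\|_w^2}{2\pi}\int_{|u|\ge t}\frac{du}{w(u)}\le B(t),
\]
and Plancherel's formula gives $w(t)\|g\|_2^2\le\|g\|_w^2$. Since
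$E_fe^{iuY_j}=\Phi^f(u)\Phi^\e(u)$, the Fourier transform of $f-E_f\hat f_n$
is $\Phi^f(u)I(|u|>t)$.
\end{proof}

For the variance a rough bound is enough.

\begin{proposition}\label{var}
Suppose that $\Phi^\e$ has no zeros and satisfies the left inequality in
(\ref{N}). Then, for all $t\ge2$, $x\in\R$ and $f\in\A$, both
$E_f|\hat f_n(x)-E_f\hat f_n(x)|^2$ and $E_f\|\hat f_n-E_f\hat f_n\|_2^2$ are
at most $t^Ce^{2\beta t^s}/n$.
\end{proposition}

\begin{proof}
Let $M=\max_{|u|\le t}|\Phi^\e(u)|^{-1}$. Using continuity on $[-u_0,u_0]$ and
(\ref{N}) elsewhere, we get $M\le t^Ce^{\beta t^s}$. The $Z_j$ are i.i.d., with
$|Z_j(x)|\le tM/\pi$ and, by Plancherel's formula, $\|Z_j\|_2^2\le tM^2/\pi$.
\end{proof}

\section{Choice of bandwidth and upper bounds for the risks}

From now on $0<r<s$ and $n$ is large. Consider the increasing function
\[
F(t)=2\alpha t^r+2\beta t^s,\qquad t>0,
\]
and define the bandwidths $h_*=h_*(n)$ and $\ha$ by
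\begin{equation}\label{band}
F(1/h_*)=\log n-(\log\log n)^2,\qquad
\ha=\Big(\frac{\log n}{2\beta}-\sqrt{\frac{\log n}{2\beta}}\,\Big)^{-1/s}.
\end{equation}
The second one does not depend on $\alpha,r,L$. The risks will be compared with
\begin{equation}\label{rates}
\vv_n^2=\frac{L}{2\pi\alpha r}\,h_*^{r-1}\exp\Big(-\frac{2\alpha}{h_*^r}\Big),
\qquad \vv_n^2(\LL)=L\exp\Big(-\frac{2\alpha}{h_*^r}\Big).
\end{equation}

\begin{theorem}\label{upper}
Let $\alpha,L>0$ and $0<r<s<\infty$. Suppose that $\Phi^\e$ has no zeros and
satisfies the left inequality in (\ref{N}). Let $\hat f_n$ be the estimator
(\ref{est}) with $h=h_*$, or with $h=\ha$ if $r<s/2$. Then
\[
\limsup_{n\to\infty}\,\sup_{x\in\R}R_n(x,\hat f_n)\vv_n^{-2}\le1,\qquad
\limsup_{n\to\infty}R_n(\LL,\hat f_n)\vv_n^{-2}(\LL)\le1 .
\]
\end{theorem}

\begin{proof}
We have $F(1/\ha)=\log n-\sqrt{2\beta\log n}+O((\log n)^{r/s})$. Hence, in both
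cases of the theorem, $t=1/h$ satisfies
\[
F(t)=\log n+o\big((\log n)^{1-r/s}\big),\qquad F(t)\le\log n-(\log\log n)^2 .
\]
By Lemma~\ref{asym} of the Appendix, $t$ is of order $(\log n)^{1/s}$, and the
bias bounds of Proposition~\ref{bias} satisfy $B(t)\sim\vv_n^2$ and
$B_2(t)\sim\vv_n^2(\LL)$. Both $B(t)$ and $B_2(t)$ exceed
$t^{-C}e^{-2\alpha t^r}$, see (\ref{Basym}). So the ratio of the variance bound
of Proposition~\ref{var} to either of them is at most
\[
t^Ce^{F(t)}/n\le t^Ce^{-(\log\log n)^2}\to0 . \qedhere
\]
\end{proof}

\section{Minimax lower bounds and sharp optimality}

The lower bounds use one more condition on the noise.

\medskip\noindent{\bf Assumption (ND$_1$).} {\it For some $u_1,b_1>0$ and
$\gamma_1\in\R$, the function $\Phi^\e$ is continuously differentiable on
$\{|u|\ge u_1\}$ and satisfies there
$|(\Phi^\e)'(u)|\le b_1|u|^{\gamma_1}e^{-\beta|u|^s}$.}

\medskip
This is weaker than Assumption (ND) of Butucea and Tsybakov (2004), which also
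requires a continuous second derivative with the same bound.

\begin{theorem}\label{lower}
Let $\alpha,L>0$ and $0<r<s<\infty$. Under Assumption (ND$_1$) and the right
inequality in (\ref{N}) we have, for every $x\in\R$,
\[
\liminf_{n\to\infty}\,\inf_{T_n}R_n(x,T_n)\vv_n^{-2}\ge1,\qquad
\liminf_{n\to\infty}\,\inf_{T_n}R_n(\LL,T_n)\vv_n^{-2}(\LL)\ge1,
\]
where $T_n$ runs over all estimators.
\end{theorem}

We prove this in Section~\ref{proof}. Theorems \ref{upper} and \ref{lower}
together give the main result, which contains Theorem~5 of Butucea and
Tsybakov (2004).

\begin{theorem}\label{main}
Let $\alpha,L>0$ and $0<r<s<\infty$. Suppose that Assumptions (N) and (ND$_1$)
hold and that $\Phi^\e$ has no zeros. Let $\hat f_n$ be the estimator
(\ref{est}) with $h=h_*$, or with $h=\ha$ if $r<s/2$. Then, for every $x\in\R$,
\begin{gather*}
\lim_{n\to\infty}R_n(x,\hat f_n)\vv_n^{-2}
=\lim_{n\to\infty}\inf_{T_n}R_n(x,T_n)\vv_n^{-2}=1,\\
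\lim_{n\to\infty}R_n(\LL,\hat f_n)\vv_n^{-2}(\LL)
=\lim_{n\to\infty}\inf_{T_n}R_n(\LL,T_n)\vv_n^{-2}(\LL)=1 .
\end{gather*}
\end{theorem}

\section{Proof of Theorem \ref{lower}}\label{proof}

\subsection{A scheme common to both risks}

The model and the class $\A$ are invariant under translations, so we may take
$x=0$. Let $\|g\|$ denote either $|g(0)|$ or $\|g\|_2$. Define $t=t(n)$ and
$\delta=\delta(n)$ by
\begin{equation}\label{tplus}
F(t)=\log n+(\log\log n)^2,\qquad \delta=t^{-s}.
\end{equation}
Since $F(t+2\delta)-F(t)=O(\delta t^{s-1})=o(1)$, Lemma~\ref{asym} shows that
$t$ is of order $(\log n)^{1/s}$ and that
\begin{equation}\label{target}
B(t+2\delta)\sim\vv_n^2,\qquad B_2(t+2\delta)\sim\vv_n^2(\LL).
\end{equation}

Put $\Phi_0(u)=(1-|u|/\delta)^2I(|u|\le\delta)$. Its inverse Fourier transform
is $f_0(x)=\delta p(\delta x)$, where
\[
p(x)=\frac1\pi\int_0^1(1-u)^2\cos(ux)\,du=\frac{2(x-\sin x)}{\pi x^3},
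\qquad p(0)=\frac1{3\pi}.
\]
The function $p$ is positive and continuous, and $x^2p(x)\to2/\pi$ as
$|x|\to\infty$. As $\Phi_0(0)=1$, it follows that $f_0$ is a probability
density. For $\delta\le1$ we have
\begin{equation}\label{f0}
f_0(x)\ge\frac{c\,\delta}{1+x^2},\qquad \|f_0\|_w^2\le C\delta .
\end{equation}

\begin{lemma}\label{key}
Let the assumptions of Theorem~\ref{lower} hold. For each $n$, let $\mu$ be a
nonzero finite symmetric positive measure on $\{v:|v|\ge t+\delta\}$. Put
\[
g(x)=\int\cos(vx)\,\mu(dv),\qquad H=f_0\,g,
\]
and suppose that $\|H\|_w<\infty$. Then, as $n\to\infty$,
\begin{equation}\label{ratio}
\inf_{T_n}\sup_{f\in\A}E_f\|T_n-f\|^2\ge\frac{L\|H\|^2}{\|H\|_w^2}\,(1+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
By symmetry $g(x)=\int e^{-ivx}\mu(dv)$, so that
\begin{equation}\label{PhiH}
\Phi^H(u)=\int\Phi_0(u-v)\,\mu(dv),
\end{equation}
which vanishes on $[-t,t]$. Multiplying $\mu$ by a positive number does not
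change the ratio in (\ref{ratio}). We may therefore assume that
$\|H\|_w^2=L-\|f_0\|_w^2$, which tends to $L$ by (\ref{f0}). The two hypotheses
are
\[
f_\pm=f_0\pm H=f_0(1\pm g).
\]

{\it 1. They belong to $\A$.} Let $m=\mu(\R)=H(0)/f_0(0)$.
Proposition~\ref{bias}, applied to $H$, and (\ref{Basym}) give
\begin{equation}\label{m}
m^2\le(3\pi/\delta)^2B(t)\le t^Ce^{-2\alpha t^r}\to0 .
\end{equation}
Thus $|g|\le m\le1$ and $f_\pm\ge0$ for large $n$. Also $\int H=\Phi^H(0)=0$.
Finally, $\Phi_0$ and $\Phi^H$ have disjoint supports, so
$\|f_\pm\|_w^2=\|f_0\|_w^2+\|H\|_w^2=L$.

{\it 2. They cannot be told apart.} Under $f_\pm$ the $Y_i$ have density
$q\pm D$, where $q=f_0*f^\e$ and $D=H*f^\e$. From (\ref{f0}) and the inequality
$1+(y-z)^2\le2(1+y^2)(1+z^2)$ we get
\begin{equation}\label{q}
q(y)\ge\frac{c\,\delta}{1+y^2}\int\frac{f^\e(z)}{1+z^2}\,dz
\ge\frac{t^{-C}}{1+y^2}.
\end{equation}
By (\ref{PhiH}), $\Phi^H$ is bounded by $m$ and is Lipschitz with constant
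$2m/\delta=2mt^s$. Hence, once $t>\max(u_0,u_1,2)$, the product
$\Phi^D=\Phi^H\Phi^\e$ is locally Lipschitz on $\R$, and (\ref{N}) and
(ND$_1$) yield
\[
|\Phi^D(u)|+|(\Phi^D)'(u)|\le m|u|^Ce^{-\beta|u|^s}I(|u|\ge t)
\]
for almost all $u$. Using in turn (\ref{q}), Plancherel's formula,
(\ref{tail}) and (\ref{m}), we obtain
\begin{align*}
\int\frac{D^2}q&\le t^C\int(1+y^2)D^2(y)\,dy
=\frac{t^C}{2\pi}\int\big(|\Phi^D|^2+|(\Phi^D)'|^2\big)\\
&\le t^Cm^2e^{-2\beta t^s}\le t^Ce^{-F(t)}
=\frac{t^Ce^{-(\log\log n)^2}}{n}=o\Big(\frac1n\Big).
\end{align*}
By Lemma~\ref{two} of the Appendix, the left side of (\ref{ratio}) is at least
$\|H\|^2(1+o(1))$. Since $\|H\|_w^2\to L$, this proves (\ref{ratio}).
\end{proof}

In view of (\ref{target}), it remains to choose $\mu$ so that
$L\|H\|^2/\|H\|_w^2$ is at least $B(t+2\delta)$ for the pointwise risk, and at
least $B_2(t+2\delta)$ for the $\LL$-risk.

\subsection{The bound at a point}

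Take
\[
\mu(dv)=\frac{I(|v|\ge t+\delta)}{w(|v|+\delta)}\,dv,
\qquad\text{with total mass}\quad m=\frac{2\pi}L\,B(t+2\delta).
\]
If $\Phi_0(u-v)\ne0$, then $|u|\le|v|+\delta$ and so $w(u)\le w(|v|+\delta)$.
Therefore (\ref{PhiH}) gives
\[
0\le\Phi^H(u)w(u)\le\int\Phi_0=2\pi f_0(0).
\]
Multiply this by $\Phi^H(u)/(2\pi)$ and integrate. Since
$\int\Phi^H=2\pi H(0)$ and $H(0)=mf_0(0)$, we get
\[
\|H\|_w^2\le2\pi f_0(0)H(0)=\frac{2\pi H(0)^2}{m}=\frac{L\,H(0)^2}{B(t+2\delta)},
\]
as required.

\subsection{The bound in $\LL$}

Let $\mu$ put mass $1/2$ at each of the points $\pm(t+\delta)$, so that
$g(x)=\cos((t+\delta)x)$. By (\ref{PhiH}), $\Phi^H(u)=0$ for $|u|>t+2\delta$.
Hence
\[
\|H\|_w^2\le w(t+2\delta)\|H\|_2^2=\frac{L\,\|H\|_2^2}{B_2(t+2\delta)} .
\]
This completes the proof of Theorem~\ref{lower}. \qed

\section{Appendix}

The first lemma is a form of the two-point method of Le Cam (1973). For a
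similar use of the Cauchy--Schwarz inequality see Brown and Low (1996).

\begin{lemma}\label{two}
Suppose that under $f_\pm=f_0\pm H$ the variables $Y_1,\dots,Y_n$ are i.i.d.\
with density $q\pm D$, where $q$ is a positive probability density. Then, for
$\|g\|=|g(0)|$ or $\|g\|=\|g\|_2$ and for every estimator $T_n$,
\[
\max_\pm E_{f_\pm}\|T_n-f_\pm\|^2\ge\|H\|^2\Big(1-\int\frac{D^2}q\Big)^{2n}.
\]
\end{lemma}

\begin{proof}
Let $p_\pm$ be the two joint densities of the sample. Multiply the triangle
inequality $2\|H\|\le\|T_n-f_+\|+\|T_n-f_-\|$ by $\sqrt{p_+p_-}$, integrate,
and apply the Cauchy--Schwarz inequality to each term on the right. This gives
\[
2\|H\|\Big(\int\sqrt{q^2-D^2}\Big)^n
\le\sum_\pm\big(E_{f_\pm}\|T_n-f_\pm\|^2\big)^{1/2}.
\]
Since $|D|\le q$, we have $\sqrt{q^2-D^2}\ge q-D^2/q\ge0$, and the lemma
follows.
\end{proof}

\begin{lemma}\label{asym}
{\rm(i)} For $A\in\R$ and $\lambda,k>0$ we have, as $t\to\infty$,
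\begin{equation}\label{tail}
\int_t^\infty u^Ae^{-\lambda u^k}du\sim\frac{t^{A+1-k}}{\lambda k}\,e^{-\lambda t^k}.
\end{equation}
In particular,
\begin{equation}\label{Basym}
B(t)\sim\frac L{2\pi\alpha r}\,t^{1-r}e^{-2\alpha t^r}.
\end{equation}
{\rm(ii)} Let $0<r<s$ and $F(t_n)=\log n+o((\log n)^{1-r/s})$. Then
\[
t_n\sim\Big(\frac{\log n}{2\beta}\Big)^{1/s},\qquad
B(t_n)\sim\vv_n^2,\qquad B_2(t_n)\sim\vv_n^2(\LL).
\]
\end{lemma}

\begin{proof}
(i) Both sides of (\ref{tail}) tend to $0$ and the ratio of their derivatives
tends to $1$, so l'H\^opital's rule applies.

(ii) The first relation follows from $F(t)\sim2\beta t^s$. It also holds for
$1/h_*$, which satisfies the same hypothesis. Let $a\le b$ be the numbers $t_n$
and $1/h_*$ in increasing order. Since $b^r\le a^{r-s}b^s$,
\[
0\le b^r-a^r\le a^{r-s}(b^s-a^s)\le a^{r-s}\,\frac{F(b)-F(a)}{2\beta}=o(1).
\]
Thus $t_n\sim1/h_*$ and $\exp(-2\alpha t_n^r)\sim\exp(-2\alpha/h_*^r)$. The
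last two relations now follow from (\ref{rates}), (\ref{Basym}) and the
definition of $B_2$.
\end{proof}

\end{document}
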